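# How Many Tasks Does Multi-Stage Multi-Task Feature Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task feature learning is meant to find shared features that no task has enough data to find alone. The Multi-Stage Multi-Task Feature Learning (MSMTFL) algorithm of Gong, Ye and Zhang solves weighted Lasso problems in which the tasks interact only through the weights. Its known guarantees assume that every task has enough samples to succeed by itself. We determine how many tasks it needs without this assumption. For Gaussian designs with $n$ samples per task and $d$ features, of which $r$ are relevant, the critical number of tasks is the reciprocal of the power of a level-$n/d$ test of one coefficient in one task, up to powers of $\ln d$. Above this number, two stages return the oracle estimator. Below it, almost all relevant features are missed, whatever rule is used to reweight the selected ones. For $m$ tasks with coefficients $\pm1$, this gives the sharp sample threshold $2r(\sqrt{\ln(d/r)}-\sqrt{\ln m})^2$, with failure persisting for polynomially many stages. At $n=2r$ the algorithm needs $(d/r)^{1-o(1)}$ tasks, although a known screening method needs only $O(\ln d)$.

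## 1. Introduction

Multi-task feature learning fits several regression models that draw on a common small set of features. Its main attraction is that the tasks can share the cost of locating this set. A single task with $r$ relevant features among $d$ needs about $2r\ln(d/r)$ Gaussian samples for $\ell_1$ minimization to succeed (Donoho and Tanner, 2009). For convex row penalties, the savings from joint estimation have been studied in detail (Lounici et al., 2009; Wang et al., 2013), including sharp thresholds for two tasks (Negahban and Wainwright, 2011; Jalali et al., 2010). Even screening by squared marginal correlations is effective (Baron et al., 2009). With noiseless responses, coefficients of comparable size and $2r$ samples per task, it finds the support from $O(\ln d)$ tasks (Ramesh et al., 2021).

Gong, Ye and Zhang (2012) proposed a non-convex alternative, the capped-$\ell_1,\ell_1$ penalty, and the MSMTFL algorithm for it. They proved an error bound that improves from stage to stage. The proof imposes on each design the sparse eigenvalue condition of the single-task theory (Zhang, 2010), so it does not address tasks that are too small to be solved separately. In that regime it is unclear whether the algorithm can even get started. Its first stage runs a separate Lasso in each task, all of which fail, and later stages pool only the outputs of earlier ones. How many failed Lasso fits does it take to make one successful multi-task fit?

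The closest results concern simpler ways of pooling. Kolar et al. (2011) observe that, in the normal means model, the multi-task Lasso is a maximum test. Fonseca and Nadler (2023) analyze voting among debiased Lasso estimates when each machine has at least order $r\ln d$ samples. Both obtain sufficient signal strengths with the same difference-of-square-roots form as our first sample threshold. For a single task, Khajehnejad et al. (2011) show that one reweighting step improves the recovery threshold for some coefficient distributions. To our knowledge, no earlier work determines the number of tasks needed by a multi-stage method below the single-task sample size.

**Contributions**: We identify a critical number of tasks $m_\star$, for every sub-Gaussian distribution of the coefficients. If the number of tasks exceeds $m_\star$ by a power of $\ln d$, then MSMTFL reaches the oracle estimator in two stages. If the number of tasks times the number of stages is below $m_\star$ by a power of $\ln d$, then its error is asymptotically no smaller than that of the zero matrix. The lower bound is unconditional. It holds for all tuning parameters and for arbitrary rules of reweighting previously selected features. The two bounds yield sample thresholds with exact constants for bounded and for Gaussian coefficients.

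**Notations**: We write $[d]=\{1,\dots,d\}$, $L=\ln d$ and $x_+=\max(x,0)$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. A matrix $W\in\mathbb R^{d\times m}$ has columns $w_i$, rows $w^j$ and entries $w_{ji}$. The $j$-th column of $X_i$ is $x_{ij}$. The upper tail function of the standard normal distribution is $Q$. Limits are taken as $d\to\infty$, and inequalities are asserted for all large $d$. The positive constants $c,C$ do not depend on $d$ and may change from line to line.

**Organization**: Section 2 describes the algorithms. Section 3 states the main theorem, and Section 4 proves it from lemmas established in the Appendix. Section 5 derives the sample thresholds, and Section 6 concludes.

## 2. The Formulation and the Algorithms

We first recall MSMTFL and then define the larger class covered by the lower bound.

### 2.1 The Non-convex Formulation

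Given $X_i\in\mathbb R^{n\times d}$ and $y_i\in\mathbb R^n$ for $i\in[m]$, and parameters $\lambda,\theta>0$, the capped-$\ell_1,\ell_1$ problem is

$$\min_W\ \frac12\sum_{i=1}^m\|y_i-X_iw_i\|^2+\lambda\sum_{j=1}^d\min(\|w^j\|_1,\theta).$$

This is the objective of Gong et al. (2012), multiplied by $mn/2$ and with $\lambda$ rescaled.

> **Algorithm 1 (MSMTFL).** Start from $\lambda_j=\lambda$ for all $j$. For $\ell=1,2,\dots$:
>
> 1. For each task $i$, let $\hat w_i^{(\ell)}$ minimize
> $$\tfrac12\|y_i-X_iw\|^2+\sum_j\lambda_j|w_j|.\tag{1}$$
> 2. Set $\lambda_j=0$ if row $j$ of $\hat W^{(\ell)}$ has $\ell_1$ norm at least $\theta$, and $\lambda_j=\lambda$ otherwise.

Problem (1) can have several minimizers, for example when more than $n$ weights vanish. We then take the shortest one.

### 2.2 Reweighting Schemes

By Lasso duality, all minimizers of (1) have the same residual $u$. It is the projection of $y_i$ onto

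$$P=\{u:\ |x_{ij}^Tu|\le\lambda_j\ \text{for all }j\}.\tag{2}$$

A coefficient can be nonzero only if its constraint is tight at $u$.

**Definition 1.** A *reweighting scheme* runs in steps $s=1,2,\dots$. Step $s=(\ell-1)m+i$ treats task $i(s)=i$ in stage $\ell$. The scheme maintains a set $M_s$ of *touched* features, with $M_0=\emptyset$. Its history before step $s$ consists of all responses, the sets $M_1,\dots,M_{s-1}$, and the columns of the features in $M_{s-1}$ in every task.

As a measurable function of the history, the scheme chooses a weight in $[0,\infty]$ for each touched feature and a common weight $\tau_s\in(0,\infty)$ for the untouched ones. It solves (1) for task $i(s)$, with polyhedron $P_s$ and residual $u_s$. Then $M_s$ is obtained by adding to $M_{s-1}$ all features whose constraints are tight at $u_s$.

### 2.3 Discussions

The minimizers at step $s$ are supported in $M_s$, so they can be computed from the history after that step. An untouched feature has a zero row and receives weight $\lambda$ in Algorithm 1. Hence MSMTFL is a reweighting scheme for all $\lambda$ and $\theta$.

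The class also contains the local linear approximation, started at zero, of any penalty $\sum_j f(\|w^j\|_1)$ with $f$ concave, nondecreasing and $0<f'(0+)<\infty$. It allows thresholds chosen from earlier iterates, as in Fan and Wang (2014), and weights that differ between tasks. There is no limit on the computation used to choose the weights.

## 3. The Critical Number of Tasks

We work in the following model.

**Assumption 1.** Fix $\gamma\in(0,1/2)$ and a sub-Gaussian random variable $\xi\ge0$ with $\mathbb E\xi^2=1$. Let $y_i=X_i\bar w_i+\delta_i$, where $X_i$ has i.i.d. $\mathcal N(0,1)$ entries and $\delta_i\sim\mathcal N(0,\sigma^2I)$. The rows of $\bar W$ vanish outside a set $S$ of size $r$. For $j\in S$, the magnitudes $|\bar w_{ji}|$ are copies of $\xi$, and the signs are fixed arbitrarily. All designs, noise vectors and magnitudes are independent. Finally,

$$L^8\le r\le d^{1-\gamma},\qquad(1+\gamma)r\le n\le rL/\gamma,\qquad m\le d,\qquad\sigma^2=o(r).$$

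**Remark 1.** The range of $n$ extends from just above the number of relevant features to any constant multiple of the single-task sample size. Noiseless data are allowed. An atom of $\xi$ at zero gives features that are used by only some of the tasks.

**Definition 2.** Let $a=\sqrt{n/(r+\sigma^2)}$. For $0<\alpha<1$, define

$$\beta(\alpha)=\mathbb E\,Q\big(Q^{-1}(\alpha)-a\xi\big),$$

and put $\beta(\alpha)=1$ for $\alpha\ge1$. The *critical number of tasks* is $m_\star=1/\beta(n/d)$.

**Remark 2.** The standardized correlation of $x_{ij}$ with $y_i$ is approximately $\mathcal N(a\bar w_{ji},1)$. Thus $\beta(\alpha)$ is the power of a one-sided level-$\alpha$ test that treats the other features as noise. The level $n/d$ is the largest fraction of the features that one Lasso fit can select. We will use $1\le a\le C\sqrt L$ and the following consequences of Fact 1 in Appendix B:

$$\alpha\le\beta(\alpha),\qquad\beta(K\alpha)\le K\beta(\alpha)\qquad(0<\alpha<1,\ K\ge1).\tag{3}$$

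**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose $m\ge L^{17}m_\star$. There are deterministic $\lambda,\theta$ such that, with probability $1-o(1)$, the first stage of MSMTFL sets $\lambda_j=0$ exactly for $j\in S$, and every $\hat W^{(\ell)}$ with $\ell\ge2$ equals the least squares estimator $W^{\rm or}$ on the columns $S$.*

*(b) Suppose $m\,\beta(nT/d)\le L^{-8}$ for an integer $T\ge1$. This holds in particular if $mT\le m_\star/L^8$. Then, with probability $1-o(1)$, any given reweighting scheme touches fewer than $r/L^6$ features of $S$ in its first $T$ stages, and*

$$\min_{\ell\le T}\|\hat W^{(\ell)}-\bar W\|_F^2\ge(1-o(1))\|\bar W\|_F^2 .$$

**Remark 3.** We have $\mathbb E\|W^{\rm or}-\bar W\|_F^2=mr\sigma^2/(n-r-1)=o(mr)$, whereas $\|\bar W\|_F^2\sim mr$ in probability. The relative error therefore falls from at least $1-o(1)$ to $o(1)$ within a polylogarithmic window of $m$. When $\sigma=0$, part (a) gives exact recovery. The powers of $L$ have not been optimized.

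**Remark 4.** Outside an event of probability $o(1)$ that does not depend on the scheme, the conclusion of (b) fails with probability $e^{-\Omega(L^2)}$. It therefore holds simultaneously for polynomially many schemes. In particular, choosing $(\lambda,\theta)$ from a fixed polynomial grid, by any criterion, does not help.

**Remark 5.** The obstruction comes from the initialization $\lambda_j=\lambda$. If $m\ge L^2$, then Eq. (8) below and Bernstein's inequality give, uniformly in $j$ and with probability $1-o(1)$,

$$\frac1{mn(r+\sigma^2)}\sum_i(x_{ij}^Ty_i)^2=(1+o(1))\big(1+a^2\,\mathbf 1\{j\in S\}\big).$$

Thresholding this statistic at $1+a^2/2$ identifies $S$. This is the screening rule of Baron et al. (2009) and Ramesh et al. (2021). If it supplies the initial zero weights, then MSMTFL with $\lambda=\sqrt{nrL}$ and $\theta=m/L$ returns $W^{\rm or}$, by the second half of the proof of (a). By contrast, $m_\star$ can be nearly $d/r$ (Section 5).

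## 4. Proof of Theorem 1

We state six lemmas, prove them in Appendix A, and derive the theorem from them in Section 4.3.

### 4.1 Lemmas for the Upper Bound

Assume the hypothesis of (a). Let $\alpha_0$ be the largest number with $\alpha_0\le nL^{-7}/d$ and $\beta(\alpha_0)\le L^{-7}$. Set

$$\beta_0=\beta(\alpha_0),\quad t=Q^{-1}(\alpha_0),\quad b=\sqrt{n(r+\sigma^2)},\qquad\lambda=tb,\qquad\theta=\frac{m\beta_0}{aL^4}.$$

Note that $ab=n$. These choices satisfy

$$m\beta_0\ge L^{10},\qquad c\sqrt L\le t\le L,\qquad\beta_0\ge L^6\alpha_0.\tag{4}$$

Indeed, (3) gives $\beta_0\ge L^{-7}\beta(n/d)$, and $\alpha_0\le d^{-\gamma}$ gives $t\ge c\sqrt L$. Either $\alpha_0=nL^{-7}/d\ge1/d$, or $L^{-7}=\beta_0\le2e^{-ct^2/L}$ by sub-Gaussianity. In both cases $t\le L$. Finally, Fact 1 gives $\beta_0/\alpha_0\ge\Pr(\xi\ge\frac12)e^{t/2-1/8}\ge L^6$.

The first two lemmas concern one task, whose index we omit. For $D\subseteq[d]$, let $w^D$ minimize $\frac12\|y-Xw\|^2+\lambda\|w\|_1$ over vectors supported in $D$. Put $u^D=y-Xw^D$ and $\hat w=w^{[d]}$.

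**Lemma 1.** *Suppose $\frac n2\|v\|^2\le\|Xv\|^2\le2n\|v\|^2$ for all $v$ with at most $2p$ nonzero entries. Let $\kappa>0$, and suppose that $z_j=(|x_j^Ty|-\lambda+\kappa)_+$ satisfies $\|z\|<\kappa\sqrt p/3$. Then every $w^D$ is unique and $\|u^D-y\|\le\sqrt{2/n}\,\|z\|$. Moreover, for $D\ne[d]$ and $z_j^D=(|x_j^Tu^D|-\lambda)_+$, $j\notin D$,*

$$\|\hat w_{D^c}\|\le\frac{4\|z^D\|}n,\qquad\sum_{j\notin D}|\hat w_j|z_j^D\ge\frac{\|z^D\|^2}{2\|X_{D^c}\|_{\rm op}^2}.\tag{5}$$

We will take $p$ of order $n/L$, which may be much smaller than $r$. The lemma is useful because it compares Lasso fits with each other and never with $\bar w$.

**Lemma 2.** *There is an event $\Omega$ of probability at least $1-d^{-4}$, on which $\hat w$ is unique, such that $Y_j=a|\hat w_j|\mathbf 1_\Omega$ satisfies*

$$Y_j\le CL,\quad\Pr(Y_j>0)\le C\alpha_0\qquad(j\notin S),$$

$$\mathbb EY_j\ge c\beta_0L^{-3},\quad\mathbb EY_j^2\le C\beta_0L^2\qquad(j\in S).$$

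Thus an unsuccessful Lasso fit still favours relevant features, and the row norms accumulate this preference over the tasks.

### 4.2 Lemmas for the Lower Bound

Assume the hypothesis of (b), fix a scheme, and set

$$k=\lfloor r/L^6\rfloor,\qquad N=10nL,\qquad\alpha_1=2NT/d.$$

By (3), $mTn/d\le L^{-8}$. Hence $mTN\le d/4$ and $\alpha_1<1/2$.

The difficulty is that each residual depends on all relevant columns, and each weight depends on all tasks. We show that a scheme which touches many relevant features leaves a witness involving only $k$ of them. We then bound the probability of each witness. The reduction to a small subset is in the spirit of sample compression (Littlestone and Warmuth, 1986). The use of a forbidden intermediate overlap is related to the overlap gap method (Gamarnik and Zadik, 2017).

**Lemma 3.** *The following event $\mathcal G$ has probability $1-o(1)$. All columns satisfy $\|x_{ij}\|\le2\sqrt n$, and for every task $i$, unit vector $v$ and $h\in\mathbb R$,*

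$$|\{j:|x_{ij}^Tv-h|\le1/d\}|\le N/2.$$

A *witness* is a set $A\subseteq S$ of size $k$ with a map $\iota:A\to[m]$. Write $A_i=\iota^{-1}(i)$. The *restricted run* of a witness uses the same responses and the same reweighting rule as the original run. At step $s$, however, it keeps only the constraints indexed by $M_{s-1}\cup S^c\cup A_{i(s)}$, and only these features can be touched. Thus a feature $j\in A$ is available only to task $\iota(j)$ until it is touched, and the columns in $S\setminus A$ are never used.

In the restricted run, for $g=0,\dots,d^6$, let $u_{s,g}$ be the projection of $y_{i(s)}$ onto

$$P_s\cap\{u:\|u\|\le\sqrt g\,\tau_s/d^2\}.\tag{6}$$

Define the set of nearly tight features

$$K_{s,g}=\big\{j\in(S^c\cup A_{i(s)})\setminus M_{s-1}:\ \tau_s-|x_{i(s),j}^Tu_{s,g}|\le\|u_{s,g}\|/d\big\}.$$

Let $\mathcal E(A,\iota)$ be the event that, for some $s\le mT$ and some $g$, the restricted run satisfies

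$$|M_q\setminus M_{q-1}|\le N\ \ (q<s),\qquad|K_{s,g}|\le N,\qquad A\subseteq M_{s-1}\cup K_{s,g}.$$

**Lemma 4.** *On $\mathcal G$, if the original run touches at least $k$ features of $S$ in $T$ stages, then $\mathcal E(A,\iota)$ occurs for some witness.*

The path (6) is needed because a single Lasso fit might touch far more than $k$ relevant features at once. The next lemma bounds the probability of a witness whose designated columns carry no signal.

**Lemma 5.** *Fix a witness and a subset $A'\subseteq A$. Let the columns $x_{\iota(j),j}$ with $j\in A'$, and all columns indexed by $S^c$, be independent $\mathcal N(0,I)$ vectors. Fix arbitrary values for the responses and for all other columns. Then $\mathcal E(A,\iota)$ has probability at most $d^7\alpha_1^{|A'|}$.*

A change of measure, applied one column at a time, turns the level $\alpha_1$ into the power $\beta(\alpha_1)$.

**Lemma 6.** *Under Assumption 1, there is an event $\mathcal G'$ of probability $1-o(1)$, not depending on the scheme, such that every witness satisfies*

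$$\Pr(\mathcal E(A,\iota)\cap\mathcal G')\le d^7\big(8\beta(\alpha_1)\big)^k.$$

*On $\mathcal G'$, we also have $\bar w_{ji}^2\le CL$ and $\|\bar w_i\|^2=(1+o(1))r$ uniformly in $i,j$.*

### 4.3 Completing the Proof

**Proof of (a).** With probability at least $1-d^{-3}$, the event of Lemma 2 holds in every task. Then $a\|(\hat w^{(1)})^j\|_1=\sum_iY_{ji}$ for all $j$, where the variables $Y_{ji}$ are independent across tasks.

For $j\in S$, Fact 2 and (4) give $\sum_iY_{ji}\ge cm\beta_0L^{-3}>a\theta$, except with probability $\exp(-cm\beta_0L^{-8})\le e^{-cL^2}$. For $j\notin S$, they give $\sum_iY_{ji}\le CL(m\alpha_0+L)<a\theta$, except with probability $d^{-2}$. A union bound shows that the first stage removes the penalty exactly on $S$.

The residuals of $W^{\rm or}$ are independent of the columns in $S^c$ and have norms at most $\|\delta_i\|$. With probability $1-o(1)$, their inner products with these columns are at most $C\sigma\sqrt{nL}=o(\lambda)$ in absolute value. Hence $W^{\rm or}$ satisfies the optimality conditions of the second stage, with slack on $S^c$. The columns in $S$ are almost surely independent, so it is the unique solution.

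Given the designs and $\bar W$, each error $w^{\rm or}_{ji}-\bar w_{ji}$ is symmetric. Thus $\Pr(|w_{ji}^{\rm or}|\ge\frac12)\ge\frac12\Pr(\xi\ge\frac12)$ for $j\in S$. By Fact 2, with probability $1-o(1)$ all these rows have $\ell_1$ norm at least $cm>\theta$. The other rows vanish. The weights therefore stay the same at all later stages. ∎

**Proof of (b).** There are $\binom rkm^k\le(erm/k)^k$ witnesses. By (3), $m\beta(\alpha_1)\le20L^{-7}$, and $r/k\le2L^6$. Lemmas 4 and 6 give

$$\Pr\big(\{|M_{mT}\cap S|\ge k\}\cap\mathcal G\cap\mathcal G'\big)\le d^7\Big(\frac{8erm\beta(\alpha_1)}k\Big)^k\le d^7(C/L)^k.$$

This is $e^{-\Omega(L^2)}$, since $k\ge L^2-1$. All iterates vanish on untouched rows. On $\mathcal G'$, any $k$ rows contribute at most $CkmL=o(mr)$ to $\|\bar W\|_F^2=(1+o(1))mr$. The error bound follows. ∎

## 5. Sharp Sample Thresholds

Let $\Lambda=\ln(d/r)$. Within the range of Assumption 1, call $n_\star$ a *sharp threshold* if the following holds for every fixed $\varepsilon\in(0,1)$. For $n\ge(1+\varepsilon)n_\star$, the conclusion of Theorem 1(a) holds. For $n\le(1-\varepsilon)n_\star$, the conclusion of Theorem 1(b) holds with $T=\lfloor d^\nu\rfloor$, for some constant $\nu>0$.

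**Corollary 1.** *If $\xi$ has essential supremum $\xi_{\max}<\infty$ and $L^{18}\le m\le(d/r)^{1-\gamma}$, then a sharp threshold is*

$$n_\star=\frac{2r}{\xi_{\max}^2}\Big(\sqrt{\ln(d/r)}-\sqrt{\ln m}\Big)^2 .$$

**Proof.** For small $\nu$ and $T\le d^\nu$, put $t_T=Q^{-1}(nT/d)$. The Gaussian tail estimate gives

$$t_T^2=2\Lambda-2\ln T+O(\ln L).\tag{7}$$

Let $x=\sqrt{2\ln m}$, and note that $\sqrt{2\Lambda}-x\ge c\sqrt L$.

If $n\le(1-\varepsilon)n_\star$ and $\nu$ is small, then $t_T-a\xi_{\max}\ge x+c\sqrt L$. Hence $m\beta(nT/d)\le mQ(x+c\sqrt L)\le d^{-c^2/2}$, and part (b) applies.

If $n\ge(1+\varepsilon)n_\star$, choose a constant $\xi'<\xi_{\max}$ with $t_1-a\xi'\le x-c\sqrt L$. Then $\beta(n/d)\ge\Pr(\xi\ge\xi')\,Q(x-c\sqrt L)$. If $x\le c\sqrt L$, this is bounded below by a positive constant. Otherwise $(x-c\sqrt L)^2\le x^2-c^2L$, so $m\beta(n/d)$ is at least a positive power of $d$. In either case part (a) applies. ∎

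**Corollary 2.** *If $\xi$ is the absolute value of a standard normal variable, $\ln m/\ln L\to\infty$ and $m\le(d/r)^{1/2-\gamma}$, then a sharp threshold is*

$$n_\star=r\Big(\frac{\ln(d/r)}{\ln m}-1\Big).$$

**Proof.** Here $\beta(nT/d)$ lies between $Q(t_T/\sqrt{1+a^2})$ and twice this number. By (7),

$$\ln\frac1{\beta(nT/d)}=\frac{\Lambda-\ln T}{1+a^2}+O(\ln L).$$

At $n=n_\star$ and $T=1$, the right side is $(1+o(1))\ln m$. Since $n_\star\ge r$, multiplying $n_\star$ by $1\pm\varepsilon$ changes $1+n_\star/r$ by a fraction at least $\varepsilon/2$. Both conclusions follow for small $\nu$. ∎

These estimates also show the size of the gap with screening. At $n=2r$, we get $m_\star=(d/r)^{1-o(1)}$ for bounded coefficients and $m_\star=(d/r)^{1/3+o(1)}$ for Gaussian ones. The initialization in Remark 5 needs at most $L^2$ tasks in both cases.

In the synthetic experiments of Gong et al. (2012), 80% of the entries in the relevant rows are zero and the others are uniform. This distribution has $\xi_{\max}^2=15$. For $L^{18}\le m\le d^{o(1)}$, its threshold stays at $(2/15+o(1))\,r\ln(d/r)$. Any further constant-factor saving requires polynomially many tasks.

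## 6. Conclusions

MSMTFL can recover shared features when every task is far below the Lasso sample size. The number of tasks it needs is essentially the number required for some individual task to rank a given relevant feature among its top $n$. Changing the reweighting rule cannot reduce this number by more than a polylogarithmic factor times the number of stages.

Some bound on the number of stages is necessary for the whole class: a scheme can exclude the touched features, continue until it has seen every column, and then apply screening. We have not proved that MSMTFL itself still fails after arbitrarily many stages. Correlated designs, and a data-driven choice of the parameters in Theorem 1(a), are also left open.

## Appendix

## A. Proofs of Lemmas 1 to 6

### A.1 Proof of Lemma 1

Split any $w$ into blocks of $p$ coordinates, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|w\|_1/\sqrt p$. Applying the hypothesis on $X$ to each block gives

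$$\|w\|\le\sqrt{2/n}\,\|Xw\|+3\|w\|_1/\sqrt p.$$

For $w=w^D$, the optimality conditions imply

$$\|Xw\|^2=w^TX^Ty-\lambda\|w\|_1\le\|z\|\|w\|-\kappa\|w\|_1\le\sqrt{2/n}\,\|z\|\|Xw\|.$$

This proves the bound on $\|u^D-y\|=\|Xw\|$.

Every $j$ in the support of $w$ satisfies $|x_j^T(y-Xw)|=\lambda$, and hence $\kappa\le z_j+|x_j^TXw|$. If there were $p$ such indices, then $\kappa\sqrt p\le\|z\|+\sqrt{2n}\|Xw\|\le3\|z\|$, a contradiction. Thus all minimizers have fewer than $p$ nonzero entries. They have the same fit, so they coincide.

Let $F$ be the Lasso objective and $\Delta=\hat w-w^D$. Expanding $F$ and using the optimality of $w^D$ on $D$ gives

$$\sum_{j\notin D}|\hat w_j|z_j^D\ge\tfrac12\|X\Delta\|^2+F(w^D)-F(\hat w).$$

The right side is at least $n\|\Delta\|^2/4\ge n\|\hat w_{D^c}\|^2/4$. Cauchy–Schwarz now gives the first inequality in (5).

For the second, put $B=\|X_{D^c}\|_{\rm op}^2$. Extend $w^D$ by the values $\operatorname{sign}(x_j^Tu^D)z_j^D/B$ on $D^c$. This lowers $F$ by at least $\|z^D\|^2/B-\|z^D\|^2/(2B)$. Hence $F(w^D)-F(\hat w)\ge\|z^D\|^2/(2B)$. ∎

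### A.2 Proof of Lemma 2

After changing the signs of columns, we may assume $\bar w\ge0$. Let $V=\sigma^2+\|\bar w\|^2$. Given $\bar w$, draw $y\sim\mathcal N(0,VI)$ and independent standard Gaussian vectors $g_0,\dots,g_d$, and set

$$h=\sigma g_0+\sum_j\bar w_jg_j,\qquad x_j=g_j+\bar w_j(y-h)/V.$$

By Gaussian conditioning, $(X,y)$ has the required distribution.

Put $Z_j(v)=g_j^Tv/\|v\|$. The variables $Z_j(y)$, $j\in[d]$, are i.i.d. standard normal and independent of $\bar w$. The same holds for $Z_j(u^{S^c})$, $j\in S$, because $u^{S^c}$ depends only on $y$ and the columns in $S^c$. For $v\in\{y,u^{S^c}\}$, the variable $h^Tv/(\sqrt V\|v\|)$ is standard normal. So is $Z_j(u^{[d]\setminus\{j\}})$ for $j\notin S$. All these residuals are almost surely nonzero.

Let $\Omega$ be the event on which the following hold.

1. All the normal variables just listed, and all $\bar w_j$, are at most $C\sqrt L$ in absolute value.
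2. Both $V/(r+\sigma^2)$ and $\|y\|/b$ are within $CL^{-7/2}$ of $1$.
3. The matrix $X$ satisfies the hypothesis of Lemma 1 with $p=\lfloor cn/L\rfloor$, and $\|X_S\|_{\rm op}^2\le9n$.
4. At most $CnL^{-7}$ indices satisfy $|Z_j(y)+a\bar w_j|>t-2/L$.

The count in item 4 is a sum of independent indicators. By Fact 1 and $t\le L$, its mean is at most $C(d\alpha_0+r\beta_0)\le CnL^{-7}$. Also $nL^{-7}\ge L$. Facts 2 and 3 therefore give $\Pr(\Omega^c)\le d^{-4}$ for suitable constants. The event $\Omega$ is invariant under permutations of $S$.

We have the identity

$$\frac{x_j^Tv}b=Z_j(v)\frac{\|v\|}b+\bar w_j\frac{y^Tv}{Vb}-\bar w_j\frac{h^Tv}{Vb}.$$

On $\Omega$, for $v=y$, it gives

$$x_j^Tv/b=Z_j(v)+a\bar w_j+O(L^{-3/2}).\tag{8}$$

This step uses only items 1 and 2, and does not need the hypothesis on $m$.

Apply Lemma 1 with $\kappa=b/L$. By (8) and item 4, the vector $z$ has at most $CnL^{-7}$ nonzero entries, each at most $CLb$. Thus

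$$\|z\|\le Cb\sqrt n\,L^{-5/2}<\kappa\sqrt p/3.$$

The lemma gives $\|u^{S^c}-y\|\le CbL^{-5/2}$. Since $a\bar w_j\le CL$, the same identity now proves (8) for $v=u^{S^c}$ and $j\in S$.

For $j\notin S$, take $D=[d]\setminus\{j\}$ in (5). On $\Omega$, this gives $Y_j\le4z_j^D/b\le C\sqrt L$, because $\|u^D\|\le\|y\|$. Moreover, $Y_j>0$ requires $|Z_j(u^D)|>\lambda/\|y\|\ge t-1/L$. By Fact 1, this has probability at most $C\alpha_0$.

For the relevant features, take $D=S^c$ and define

$$J=|\{j\in S:Z_j(u^D)+a\bar w_j>t+2/L\}|,\qquad J'=|\{j\in S:|Z_j(u^D)+a\bar w_j|>t-1/L\}|.$$

Fact 1 gives $\mathbb EJ\ge cr\beta_0$ and $\mathbb EJ'\le Cr\beta_0$. On $\Omega$, Eq. (8) shows that $z^D$ has at most $J'$ nonzero entries, each at most $CLb$, and that at least $J$ entries exceed $b/L$. From (5) and $ab=n$,

$$\sum_{j\in S}Y_j\ge cL^{-3}J\,\mathbf 1_\Omega,\qquad\sum_{j\in S}Y_j^2\le CL^2J'.$$

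Since $\beta_0\ge1/d$, we have $\mathbb E[J\mathbf 1_\Omega]\ge\mathbb EJ-rd^{-4}\ge cr\beta_0$. The variables $Y_j$, $j\in S$, are exchangeable. Taking expectations and dividing by $r$ completes the proof. ∎

### A.3 Proof of Lemma 3

The bound on the column norms follows from Fact 3. Take a $1/(2d\sqrt n)$-net of the unit sphere with at most $(1+4d\sqrt n)^n\le d^{2n}$ points. Take also the at most $d^2$ multiples of $1/d$ in $[-3\sqrt n,3\sqrt n]$.

For any $(v,h)$, the columns of norm at most $2\sqrt n$ that satisfy $|x^Tv-h|\le1/d$ all satisfy $|x^Tv'-h'|\le3/d$ for one pair $(v',h')$ from these nets. A standard Gaussian vector satisfies the latter inequality with probability at most $3/d$. By Fact 2, more than $5nL$ of the $d$ columns do so with probability at most $d^{-5n}$. The union bound is $md^{2n+2}d^{-5n}=o(1)$. ∎

### A.4 Proof of Lemma 4

On $\mathcal G$, for any $u$ and $\tau>0$, at most $N$ columns of a task satisfy $\big|\tau-|x_{ij}^Tu|\big|\le\|u\|/d$. Thus the cardinality conditions in $\mathcal E(A,\iota)$ hold automatically. Also, the original run touches at most $mTN\le d/4$ features.

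Let $s$ be the first step of the original run with $|M_s\cap S|\ge k$, and put $i=i(s)$. Let $v_g$ be the projection of $y_i$ onto the set (6), formed with the polyhedron of the original run.

*The path ends at $u_s$.* If $\|u_s\|>d\tau_s$, then every previously untouched column satisfies $|x_{ij}^Tu_s|/\|u_s\|<1/d$. There are at least $3d/4$ such columns, which contradicts $\mathcal G$. Hence $v_{d^6}=u_s$. Clearly $v_0=0$.

*The path has short increments.* Suppose $v_g\ne v_{g+1}$. Every point of the segment between them, other than $v_g$, lies in $P_s$ and is strictly closer to $y_i$ than $v_g$ is. Such a point must lie outside the smaller ball. Therefore $v_g$ is on the boundary of that ball and $v_g^T(v_{g+1}-v_g)\ge0$. It follows that

$$\|v_{g+1}-v_g\|^2\le\|v_{g+1}\|^2-\|v_g\|^2\le\tau_s^2/d^4.\tag{9}$$

*Choice of the witness.* Let $A^-=M_{s-1}\cap S$. Let $B_g$ be the set of features in $S\setminus M_{s-1}$ whose constraints are tight at $v_g$. Since $B_0=\emptyset$, there is a $g$ with

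$$|A^-|+|B_g|<k\le|A^-|+|B_{g+1}|.$$

Choose $B$ of size $k-|A^-|$ with $B_g\subseteq B\subseteq B_g\cup B_{g+1}$, and put $A=A^-\cup B$. For $j\in A^-$, let $\iota(j)$ be the task that first touched $j$. For $j\in B$, let $\iota(j)=i$.

Deleting slack constraints does not change a projection onto a convex set. By induction, the restricted run agrees with the original run at all steps $q<s$. Indeed, any relevant feature first touched at step $q$ belongs to $A_{i(q)}$, so all deleted constraints are slack. At step $s$, the deleted constraints are slack at $v_g$, because $B_g\subseteq B$. Hence $u_{s,g}=v_g$.

It remains to check that $B\subseteq K_{s,g}$. This is clear for $j\in B_g$. For $j\in B\cap B_{g+1}$, Eq. (9) gives $\tau_s-|x_{ij}^Tv_g|\le2\sqrt n\,\tau_s/d^2$. In particular $|x_{ij}^Tv_g|\ge\tau_s/2$, so $\|v_g\|\ge\tau_s/(4\sqrt n)$. Since $8n\le d$, we obtain $\tau_s-|x_{ij}^Tv_g|\le\|v_g\|/d$. ∎

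### A.5 Proof of Lemma 5

There are at most $mT(d^6+1)\le d^7$ pairs $(s,g)$. Fix one. In the restricted run, put $R_q=M_q\setminus M_{q-1}$ for $q<s$, and $R_s=K_{s,g}$.

On the event in question, each $j\in A'$ belongs to some $R_q$ with $i(q)=\iota(j)$. There are at most $T^{|A'|}$ ways to specify these steps. Fix one, and let $D_q$ be the set of features assigned to step $q$. It suffices to show that

$$\Pr\big(|R_q|\le N\text{ and }D_q\subseteq R_q\text{ for all }q\le s\big)\le(2N/d)^{|A'|}.\tag{10}$$

Condition on values of $R_1,\dots,R_{q-1}$, each of size at most $N$. Put $i=i(q)$ and

$$\Pi=\big(S^c\cup(A'\cap A_i)\big)\setminus M_{q-1}.$$

Then $|\Pi|\ge d-r-d/4\ge d/2$. If $D_q\not\subseteq\Pi$, then $D_q\subseteq R_q$ is impossible, so suppose $D_q\subseteq\Pi$.

Permute the columns $x_{ij}$, $j\in\Pi$, within task $i$ only. At every earlier step of that task, these columns were all present, had the same weight, and had slack constraints. They appeared in no history. By induction on the steps, the permutation preserves all earlier weights, residuals and touched sets. It therefore preserves the conditioning event, and it also preserves the distribution of the columns.

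At step $q$, the permutation leaves the polyhedron unchanged and permutes $R_q\cap\Pi$. Thus, given also $|R_q|$ and $|R_q\cap\Pi|$, the set $R_q\cap\Pi$ is a uniformly random subset of $\Pi$ of the given size. The conditional probability that $|R_q|\le N$ and $D_q\subseteq R_q$ is at most $(N/|\Pi|)^{|D_q|}$. Multiplying over $q$ proves (10). ∎

### A.6 Proof of Lemma 6

*Step 1: the event $\mathcal G'$.* By Fact 3, with probability $1-o(1)$,

$$\bar w_{ji}^2\le CL,\qquad\big|\|\bar w_i\|^2-r\big|\le C\sqrt{rL}\qquad\text{for all }i,j.\tag{11}$$

Condition on such a $\bar W$. For a witness and a task $i$, define

$$y_i'=y_i-\sum_{j\in A\setminus A_i}\bar w_{ji}x_{ij},\qquad V_i=\sigma^2+\sum_{j\notin A\setminus A_i}\bar w_{ji}^2.$$

Let $\omega_i=(\bar w_{ji})_{j\in A_i}$ and $\eta_i=\|\omega_i\|^2/V_i$. From (11),

$$V_i=(r+\sigma^2)(1+O(L^{-3})),\qquad\eta_i\le CL^{-5},\qquad n\eta_i\le C|A_i|L^2.\tag{12}$$

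When $\omega_i\ne0$, put $v_i=\big(\sum_{j\in A_i}\bar w_{ji}x_{ij}-\eta_iy_i'\big)/\|\omega_i\|$. Then $y_i'\sim\mathcal N(0,V_iI)$ and $v_i\sim\mathcal N(0,(1-\eta_i)I)$.

Set $\zeta=5L^{-5/2}$. Let $\mathcal G'$ be the event that (11) holds and that, for all witnesses and tasks,

$$\|y_i'\|^2\le(1+\zeta)nV_i,\qquad\|v_i\|^2\ge(1-\zeta)(1-\eta_i)n.\tag{13}$$

The second condition is omitted when $\omega_i=0$. These conditions depend only on $(i,A,A_i)$, for which there are at most $m(2r)^k\le d^{k+1}$ choices. Each condition fails with probability at most $e^{-n\zeta^2/8}\le d^{-3k}$. Hence $\Pr(\mathcal G')=1-o(1)$.

*Step 2: comparison with independent columns.* Fix a witness. In every task, condition also on $y_i$ and on the columns $x_{ij}$, $j\in A\setminus A_i$. We may suppose that the first condition in (13) holds. The event $\mathcal E(A,\iota)$ is now a function of the columns in $S^c$ and of the $k$ *designated* columns $x_{\iota(j),j}$.

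The columns in $S^c$ remain independent standard Gaussians. The designated columns of task $i$ have conditional means $\mu_j=\bar w_{ji}y_i'/V_i$. The matrix they form has independent Gaussian rows with covariance $I-\omega_i\omega_i^T/V_i$. Different tasks are independent.

Let $\widetilde\Pr$ be the distribution in which the designated columns are instead independent $\mathcal N(\mu_j,I)$ vectors. If $\omega_i=0$, the two distributions agree in task $i$. Otherwise, the density of the true distribution with respect to $\widetilde\Pr$ in task $i$ is

$$(1-\eta_i)^{-n/2}\exp\Big(-\frac{\eta_i\|v_i\|^2}{2(1-\eta_i)}\Big).$$

Under (13), this is at most $\exp\big(n\eta_i(\eta_i+\zeta)/2\big)$, which is at most $2^{|A_i|}$ by (12). Since $\sum_i|A_i|=k$, the conditional probability of $\mathcal E(A,\iota)\cap\mathcal G'$ is at most $2^k\,\widetilde\Pr(\mathcal E(A,\iota))$.

*Step 3: from level to power.* Put $t'=Q^{-1}(\alpha_1)$, so that $0<t'\le\sqrt{2L}$. As in the Neyman–Pearson lemma, split $\mathcal N(\mu_j,I)$ along the hyperplane $\mu_j^Tx=t'\|\mu_j\|$. This gives the inequality of measures

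$$\mathcal N(\mu_j,I)\le c_j\,\mathcal N(0,I)+\rho_j,\qquad c_j=e^{t'\|\mu_j\|-\|\mu_j\|^2/2},$$

where $\rho_j$ is a nonnegative measure of mass at most $Q_j=Q(t'-\|\mu_j\|)$. If $\mu_j=0$, take $\rho_j=0$. By Fact 1, $c_j\alpha_1\le Q_j$.

Expand the product of these inequalities over $j\in A$. Consider the term in which the indices in $A'$ receive the standard Gaussian factor. Lemma 5 applies for every value of the remaining designated columns, so

$$\widetilde\Pr(\mathcal E(A,\iota))\le d^7\sum_{A'\subseteq A}\ \prod_{j\in A'}c_j\alpha_1\prod_{j\in A\setminus A'}Q_j\le d^7\prod_{j\in A}2Q_j.$$

By (11)–(13), $\|\mu_j\|\le a|\bar w_{j,\iota(j)}|+CL^{-3/2}$. Fact 1 then gives $Q_j\le2Q(t'-a|\bar w_{j,\iota(j)}|)$. Together with Step 2, this yields

$$\Pr(\mathcal E(A,\iota)\cap\mathcal G'\mid\bar W)\le d^7\prod_{j\in A}8\,Q(t'-a|\bar w_{j,\iota(j)}|).$$

The bound also holds when (11) fails, since the left side is then zero. The $k$ magnitudes on the right are independent copies of $\xi$. Taking expectations proves the lemma. ∎

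## B. Standard Facts

**Fact 1.** *For $t,\mu,h\ge0$, we have $Q(t-\mu-h)\le e^{h(t+1)}Q(t-\mu)$. For $\mu\ge0$, the ratio $Q(t-\mu)/Q(t)$ is nondecreasing in $t\in\mathbb R$ and is at least $e^{\mu t-\mu^2/2}$.*

The first statement holds because the Gaussian hazard rate is increasing and is at most $t+1$ at $t\ge0$. The second holds because the ratio equals $\mathbb E[e^{\mu Z-\mu^2/2}\mid Z>t]$ for a standard normal $Z$.

**Fact 2** (Chernoff's bound; Maurer, 2003). *A sum of independent indicators with mean $\mu$ is at least $x\ge e^2\mu$ with probability at most $e^{-x}$. If $Y_1,\dots,Y_m$ are independent copies of $Y\ge0$, then*

$$\Pr\Big(\sum_iY_i\le\tfrac m2\mathbb EY\Big)\le\exp\Big(-\frac{m(\mathbb EY)^2}{8\,\mathbb EY^2}\Big).$$

**Fact 3** (Baraniuk et al., 2008; Vershynin, 2018). *Let $0<\zeta<1$. Each one-sided deviation of $\chi_n^2/n$ from $1$ by $\zeta$ has probability at most $e^{-n\zeta^2/8}$. The average of $r$ independent squares of a sub-Gaussian variable with second moment $1$ deviates from $1$ by $\zeta$ with probability at most $2e^{-cr\zeta^2}$, where $c$ depends only on the sub-Gaussian norm.*

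*For an $n\times d$ standard Gaussian matrix $X$ and a fixed set $S$ of at most $n$ columns, the following hold with probability at least $1-Ce^{-cn}$: $\|X_S\|_{\rm op}\le3\sqrt n$, and $\frac n2\|v\|^2\le\|Xv\|^2\le2n\|v\|^2$ for all $v$ with at most $cn/\ln d$ nonzero entries.*

## References

- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.
- D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the AMS*, 2009.
- Y. Fan and Y. Wang. Multi-stage multi-task feature learning via adaptive threshold. arXiv:1406.4465, 2014.
- R. Fonseca and B. Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022, 2023.
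- D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952, 2017.
- P. Gong, J. Ye and C. Zhang. Multi-stage multi-task feature learning. arXiv:1210.5806, 2012.
- A. Jalali, P. Ravikumar, S. Sanghavi and C. Ruan. A dirty model for multi-task learning. *NIPS*, 2010.
- M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.
- M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. *JMLR*, 2011.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- K. Lounici, M. Pontil, A. B. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. *COLT*, 2009.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.
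- S. Negahban and M. J. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, 2011.
- L. Ramesh, C. R. Murthy and H. Tyagi. Phase transitions for support recovery from Gaussian linear measurements. *ISIT*, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Wang, Y. Liang and E. P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.
- T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.
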